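\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ox}{\otimes}
\newcommand{\ve}{\varepsilon}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\PA}{\Pi_{\sA}}
\newcommand{\PB}{\Pi_{\sB}}
\newcommand{\iid}{\mathrm{iid}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\DP}{D_{\mathrm{P},\alpha}}
\newcommand{\DS}{D_{\mathrm{S},\alpha}}
\newcommand{\tN}{\widetilde N}
\newcommand{\tphi}{\widetilde\phi}

\begin{document}

\title{Polynomial-Time Computation of Error Exponents for Composite Correlated Hypotheses with Multiplicative Support Functions}
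\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The error exponents for discriminating two sets of correlated quantum states are regularized divergences. The known general approximation schemes solve many-copy problems whose size is exponential in the single-copy dimension. We give a deterministic algorithm that is polynomial in the dimension, the input length and the inverse additive error. It applies to convex hypotheses that contain the tensor powers of their single-copy elements and whose support functions are multiplicative on tensor powers, given a subroutine for the single-copy support functions. It computes the Chernoff exponent and, at rates bounded away from the zero-error threshold, the Hoeffding exponent. If the support of the null hypothesis lies in that of the alternative, it also computes the regularized relative entropy and, for hypotheses closed under conditioning, the strong converse exponent. In particular, the regularized Rains bound of any bipartite state with rational entries can be approximated in polynomial time. So can the exponents of adversarial channel discrimination, under the same restrictions on rates and supports. The analysis also shows that an adaptive adversary cannot lower the Hoeffding exponent, which answers a question of Fang and Hayashi.
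\end{abstract}

\section{Introduction}

Telling two quantum sources apart is a basic task of information theory, and its difficulty is measured by the exponential rates of the error probabilities. If each source emits independent copies of a known state, these rates are explicit functions of two matrices. In adversarial and resource-theoretic problems the tester knows less. The null hypothesis says only that the state of $n$ systems of dimension $d$ lies in a set $\sA_n$, and the alternative says that it lies in a set $\sB_n$. A test $0\le M\le I$ has worst-case errors
\begin{equation}
\alpha(\sA_n,M)=\max_{\rho\in\sA_n}\tr[\rho(I-M)],\qquad \beta(\sB_n,M)=\max_{\sigma\in\sB_n}\tr[\sigma M].
\end{equation}
Let $\alpha_{n,r}$ be the least Type-I error $\alpha(\sA_n,M)$ among tests with $\beta(\sB_n,M)\le e^{-nr}$. Three regimes are of interest.

\paragraph{Stein exponent} This is the threshold rate $r$ below which $\alpha_{n,r}\to0$. For two i.i.d.\ sources it is the relative entropy~\cite{HP,ON}. For several classes of sets it is the regularized relative entropy $D^\infty(\sA\|\sB)$~\cite{BBH,FFFaep,FFFadv}.

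\paragraph{Error exponent} Below the threshold one asks for $\lim_n-\frac1n\log\alpha_{n,r}$, which for i.i.d.\ sources is given by the quantum Hoeffding bound~\cite{Hay07,Nag,ANSV}. Fang and Hayashi~\cite{FH} showed that, for convex compact sets stable under tensor products, it is a regularized Hoeffding divergence. The symmetric counterpart is the Chernoff exponent, the decay rate of $\min_M\{\alpha(\sA_n,M)+\beta(\sB_n,M)\}$.

\paragraph{Strong converse exponent} Above the threshold one asks for $\lim_n-\frac1n\log(1-\alpha_{n,r})$, which for i.i.d.\ sources is governed by the sandwiched R\'enyi divergences~\cite{MO}. For sets, a regularized lower bound is proved in~\cite{FH}. It is shown there to be tight for a simple i.i.d.\ null hypothesis under further assumptions, including differentiability.

Regularization is needed in general, because the single-copy divergences between sets are not additive~\cite{BBH,MSW,FH,BRT}. This raises the question of whether the formulas can be evaluated. The best general result we know is due to Fang, Fawzi and Fawzi~\cite[Theorem~10]{FFFeff}. For permutation-invariant families such that both the sets and their polars are stable, they approximate $D^\infty$ within $\ve$ by solving an $m$-copy problem with $m$ of order $(d^2/\ve)\log(d^2/\ve)$. After symmetry reduction the program has size $O((m+1)^{k^2})$ with $k\ge d$. This is polynomial in $1/\ve$ only when $d$ is fixed. Later work on the regularized Rains bound~\cite{BP}, and on the best-case channel divergence~\cite{XF}, also relies on symmetry reduction at fixed dimension. For the Hoeffding exponent, the finite-copy quantities evaluated in~\cite{FH} are upper bounds without an error estimate. Beigi, Rubboli and Tomamichel~\cite{BRT} give a single-copy criterion for when regularization is unnecessary, but the criterion does not supply the value when it fails. One precedent for polynomial dependence on the dimension, for a different regularized quantity, is the zero-error PPT entanglement cost~\cite{LMR}.

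We remove the exponential dependence on the dimension. Our assumption is that the sets are convex, contain the tensor powers of their single-copy elements, and have support functions that are multiplicative on tensor powers. It follows from the stability of the sets and their polars, and it also holds for adaptive adversaries. Given a subroutine for the single-copy support functions, our main result, Theorem~\ref{thm:main}, computes the following within $\ve$, in time polynomial in $d$, the input length and $1/\ve$:
\begin{itemize}
\item the Chernoff exponent;
\item the Hoeffding exponent at a rate $r$ above the zero-error threshold $r_0$, with polynomial dependence on $1/(r-r_0)$;
\item $D^\infty(\sA\|\sB)$, if the support of the null hypothesis lies in that of the alternative;
\item the strong converse exponent, if in addition both hypotheses are closed under conditioning.
\end{itemize}
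The regularized Rains bound is a special case, so this upper bound on distillable entanglement can be approximated in time polynomial in the size of the state and $1/\ve$.

The proof has two parts. We first write the regularized R\'enyi divergences as complex interpolation norms on single-copy matrices. Such a norm is still an infimum over analytic functions. We then show that Laurent polynomials of polynomial degree, tested at polynomially many points, are enough. The degree depends on the smallest nonzero eigenvalues of the data only through their logarithms, so no conditioning assumption is needed.

The analysis also settles three questions of~\cite{FH} for the families considered here. Adaptive adversaries do not change the error exponent. The two regularizations of the Hoeffding divergence agree for $r>r_0$. Under the conditions in the last item above, the strong converse bound is tight even when both hypotheses are composite.

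Several ingredients come from earlier work. The description of sandwiched R\'enyi divergences by interpolation is due to Beigi~\cite{Beigi}, building on Kosaki~\cite{Kosaki}. Operator geometric means, which are interpolation norms of two Hilbert norms, were used for converse bounds in~\cite{MSW,FMVW}. Periodic functions in complex interpolation were studied by Cwikel~\cite{Cwikel}, following Peetre, and by Avni~\cite{Avni}. Interpolation norms were computed by convex programming, for nearest-neighbor search, in~\cite{ANNRW}. Our strong converse test combines the martingale approach of~\cite{BHLP} with a steering argument in the spirit of Blackwell~\cite{Blackwell}.

Section~\ref{sec:prelim} fixes the assumptions, and Section~\ref{sec:program} constructs the convex program. Section~\ref{sec:div} relates interpolation norms to regularized divergences, and Section~\ref{sec:exp} relates them to the exponents. Section~\ref{sec:alg} proves the main theorem. Applications and open questions follow in Sections~\ref{sec:app} and~\ref{sec:disc}. The appendix collects auxiliary results.

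\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and quantum divergences}

Logarithms are natural, and $\|\cdot\|_p$ is the Schatten norm. For a state $\rho$ and $\sigma\ge0$, the Umegaki, Petz and sandwiched divergences are
\begin{gather}
D(\rho\|\sigma)=\tr[\rho(\log\rho-\log\sigma)],\qquad
\DP(\rho\|\sigma)=\frac{\log\tr[\rho^\alpha\sigma^{1-\alpha}]}{\alpha-1}\quad(0<\alpha<1),\\
\DS(\rho\|\sigma)=\frac{\alpha}{\alpha-1}\log\big\|\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\big\|_\alpha\quad(\alpha>1),
\end{gather}
with the usual conventions for the value $\infty$. For any of them, $\mathbb D(\sA_n\|\sB_n)$ is the infimum over the two sets, and $\mathbb D^\infty(\sA\|\sB)=\lim_n\frac1n\mathbb D(\sA_n\|\sB_n)$. The two regularized Hoeffding divergences of~\cite{FH} are
\begin{align}
H_r^\infty(\sA\|\sB)&=\lim_{n\to\infty}\ \inf_{\rho\in\sA_n,\,\sigma\in\sB_n}\ \sup_{0<\alpha<1}\frac{\alpha-1}{\alpha}\Big(r-\frac1n\DP(\rho\|\sigma)\Big),\label{eq:Hreg}\\
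\mathfrak H_r^\infty(\sA\|\sB)&=\sup_{0<\alpha<1}\frac{\alpha-1}{\alpha}\big(r-\DP^\infty(\sA\|\sB)\big).
\end{align}

\subsection{Families of hypotheses}

A \emph{family} $\sC=\{\sC_n\}$ is a sequence of nonempty convex compact sets of positive semidefinite operators on $(\mathbb C^d)^{\ox n}$ with trace at most one. Its single-copy support function is $h_{\sC}(X)=\max_{\tau\in\sC_1}\tr[\tau X]$.

\begin{assumption}[Assumptions for families]\leavevmode
\begin{itemize}
\item[(M1)] Tensor powers: $\tau^{\ox n}\in\sC_n$ for all $\tau\in\sC_1$ and all $n$.
\item[(M2)] Multiplicativity: $\tr[\tau_nX^{\ox n}]\le h_{\sC}(X)^n$ for all $\tau_n\in\sC_n$ and $X\ge0$.
\item[(M3)] Conditioning: all elements are states. If $\tau\in\sC_{n+m}$, its marginal on the first $n$ systems lies in $\sC_n$. For each $X\ge0$ on those systems, $\tr_{1,\dots,n}[(X\ox I)\tau]$ is a nonnegative multiple of an element of $\sC_m$.
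\end{itemize}
A family is \emph{multiplicative} if it satisfies (M1) and (M2), and \emph{sequential} if it satisfies (M1) and (M3).
\end{assumption}

By induction on $n$, (M3) implies both (M2) and the reverse bound
\begin{equation}\label{eq:reverse}
\tr[\tau_nX^{\ox n}]\ge\Big(\min_{\tau\in\sC_1}\tr[\tau X]\Big)^n\qquad(\tau_n\in\sC_n,\ X\ge0).
\end{equation}
Stability of the polars under tensor products also implies (M2)~\cite[Lemma~3]{FFFeff}. Every $\sC_1$ generates two multiplicative families,
\begin{equation}
\sC_n^{\iid}=\operatorname{conv}\{\tau^{\ox n}:\tau\in\sC_1\}\ \subseteq\ \sC_n^{\av}=\operatorname{conv}\{\tau_1\ox\cdots\ox\tau_n:\tau_i\in\sC_1\}.
\end{equation}

\emph{From now on, $\sA$ and $\sB$ are multiplicative families and $\sA$ consists of states.} Let $\PA$ and $\PB$ project onto the spans of the supports of $\sA_1$ and $\sB_1$. We assume $\PB\PA\ne0$, since otherwise one copy discriminates perfectly. By convexity there are $\rho_0\in\sA_1$, $\sigma_0\in\sB_1$ and $L\ge1$ with
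\begin{equation}\label{eq:L}
\rho_0\ge e^{-L}\PA,\qquad\sigma_0\ge e^{-L}\PB .
\end{equation}
Applying (M2) to $X=\PA+t(I-\PA)$ and letting $t\to\infty$ shows that $\sA_n$ is supported on $\PA^{\ox n}$. The same holds for $\sB_n$ and $\PB^{\ox n}$. The \emph{zero-error threshold} is
\begin{equation}
r_0=-\log h_{\sB}(\PA).
\end{equation}
For $r\le r_0$, the test $\PA^{\ox n}$ gives $\alpha_{n,r}=0$.

Lemma~\ref{lem:dom} in the appendix provides $\bar\rho_n\in\sA_n^{\iid}$, $\bar\sigma_n\in\sB_n^{\iid}$ and numbers $c_n\ge1$ with $\frac1n\log c_n\to0$ such that
\begin{equation}\label{eq:dom}
\operatorname{Sym}(\rho_n)\le c_n\bar\rho_n\quad(\rho_n\in\sA_n^{\av}),\qquad\operatorname{Sym}(\sigma_n)\le c_n\bar\sigma_n\quad(\sigma_n\in\sB_n^{\av}).
\end{equation}
Here $\operatorname{Sym}$ averages over permutations of the systems. In particular, $\bar\rho_n$ and $\bar\sigma_n$ have supports $\PA^{\ox n}$ and $\PB^{\ox n}$.

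\subsection{Complex interpolation}

Let $N_0,N_1$ be norms on a finite-dimensional complex space $V$. Consider bounded continuous $V$-valued functions $f$ on the strip $0\le\re z\le1$ that are analytic in its interior. For $0<s<1$, put
\begin{equation}
\|f\|=\max_{j=0,1}\ \sup_{t\in\mathbb R}N_j(f(j+it)),\qquad N_s(x)=\inf\{\|f\|:f(s)=x\}.
\end{equation}
A star denotes the dual norm. We use the following standard facts~\cite[Chapters~4 and~5]{BL}.
\begin{itemize}
\item[(I1)] $N_s$ is a norm and $N_s\le N_0^{1-s}N_1^s$. If a norm $N$ satisfies $N\le a_jN_j$ for $j=0,1$, then $N\le a_0^{1-s}a_1^sN_s$.
\item[(I2)] Duality: interpolating $N_0^*,N_1^*$ at $s$ gives exactly $N_s^*$.
\item[(I3)] Reiteration: for $a,b\in[0,1]$, interpolating $N_a,N_b$ at $s$ gives exactly $N_{(1-s)a+sb}$.
\item[(I4)] On operators from the support of $\rho$ to the support of $\sigma$, interpolating $\|X\rho^{1/2}\|_2$ and $\|\sigma^{1/2}X\|_2$ at $s$ gives $\|\sigma^{s/2}X\rho^{(1-s)/2}\|_2$.
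\item[(I5)] For $\sigma>0$, interpolating $\|Z\|_1$ and $\|\sigma^{-1/2}Z\sigma^{-1/2}\|_\infty$ at $u$ gives $\|\sigma^{-u/2}Z\sigma^{-u/2}\|_{1/(1-u)}$~\cite{Kosaki,Beigi}. Its dual for the pairing $\tr[YZ]$ is $\|\sigma^{u/2}Y\sigma^{u/2}\|_{1/u}$.
\end{itemize}

\begin{lemma}[Lipschitz bound]\label{lem:lip}
If $e^{-\ell}N_0\le N_1\le e^{\ell}N_0$ and $x\neq0$, then $s\mapsto\log N_s(x)$ is convex and $\ell$-Lipschitz on $[0,1]$.
\end{lemma}
\begin{proof}
Convexity follows from (I1) and (I3). By (I1), $N_0\le e^{\ell s}N_s$ and $N_1\le e^{\ell(1-s)}N_s$. So chords starting at $0$ have slope at least $-\ell$, and chords ending at $1$ have slope at most $\ell$. By convexity, all chords have slope in $[-\ell,\ell]$.
\end{proof}

\begin{lemma}[Tensor powers]\label{lem:tensor}
Let $R_0,R_1$ be norms on $V^{\ox n}$, let $c>0$ and let $0<s<1$.
\begin{itemize}
\item[(a)] If $R_j(x^{\ox n})\le cN_j(x)^n$ for all $x\in V$ and $j=0,1$, then $R_s(x^{\ox n})\le cN_s(x)^n$.
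\item[(b)] If $R_j^*(y^{\ox n})\le cN_j^*(y)^n$ for all $y\in V^*$ and $j=0,1$, then $R_s^*(y^{\ox n})\le cN_s^*(y)^n$ and $N_s(x)^n\le cR_s(x^{\ox n})$.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), if $f(s)=x$, then $f(z)^{\ox n}$ takes the value $x^{\ox n}$ at $s$ and has norm at most $c\|f\|^n$. The first claim of (b) follows from (a) and (I2). For the second, choose $y$ with $N_s^*(y)=1$ and $y(x)=N_s(x)$, and evaluate $y^{\ox n}$ at $x^{\ox n}$.
\end{proof}

\section{A convex program for interpolation norms}\label{sec:program}

In this section we replace the infimum over analytic functions by a finite program. The number of variables in $V$ is logarithmic in the ratio of the two norms and has no further dependence on $\dim V$.

\begin{theorem}[Finite program]\label{thm:program}
Let $e^{-\ell}N_0\le N_1\le e^{\ell}N_0$, let $0<s<1$ and let $0<\ve\le1$. Put
\begin{equation}
\Gamma=\max\Big\{\ell,\frac1s,\frac1{1-s}\Big\},\qquad\delta=\sqrt\ve,\qquad K=\Big\lceil\frac{15\Gamma}{\ve}\Big\rceil,\qquad G=\Big\lceil\frac{4K}{\sqrt\ve}\Big\rceil,
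\end{equation}
and define
\begin{equation}\label{eq:program}
S(x)=\min_{\substack{x_{-K},\dots,x_K\in V\\ \sum_kx_k=x}}\ \ \max_{\substack{j\in\{0,1\}\\0\le l<G}}\ N_j\bigg(\sum_{k=-K}^Ke^{\delta k(j-s)+2\pi ikl/G}\,x_k\bigg).
\end{equation}
Then $e^{-\ve}N_s(x)\le S(x)\le e^{\ve}N_s(x)$ for all $x\in V$.
\end{theorem}

Since $G>2K$, discrete Fourier inversion shows that a feasible point of value $t$ satisfies
\begin{equation}\label{eq:coeff}
N_0(x_k)\le e^{\delta K}t\qquad(|k|\le K).
\end{equation}
In particular the minimum is attained.

\subsection{Proof of the lower bound}

Take an optimal point and let $f(z)=\sum_ke^{\delta k(z-s)}x_k$, so that $f(s)=x$. Fix $j\in\{0,1\}$. Then $p(v)=f(j+iv/\delta)$ is a trigonometric polynomial of degree at most $K$. Let $\mu=N_j(p(v_0))$ be the maximum of $N_j(p(v))$, and choose $y$ with $N_j^*(y)=1$ and $y(p(v_0))=\mu$.

The real trigonometric polynomial $q=\re y(p)$ satisfies $|q|\le\mu=q(v_0)$. Hence $q'(v_0)=0$, and $|q''|\le K^2\mu$ by Bernstein's inequality. Modulo $2\pi$, some point $2\pi l/G$ lies within $\pi/G$ of $v_0$. Therefore
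\begin{equation}
S(x)\ge q(2\pi l/G)\ge\mu\Big(1-\frac{\pi^2K^2}{2G^2}\Big)\ge\mu\Big(1-\frac\ve2\Big)\ge e^{-\ve}\mu .
\end{equation}
This holds for both values of $j$, so $S(x)\ge e^{-\ve}\|f\|\ge e^{-\ve}N_s(x)$.

\subsection{Proof of the upper bound}

Let $N_s(x)<1$, and choose $f$ with $f(s)=x$ and $\|f\|\le1$. We make $f$ periodic, remove its high frequencies, and then correct its value at $s$.

\emph{Periodization.} Define
\begin{equation}
w(z)=\int_{-1/2}^{1/2}e^{\delta v(z-s)}\,dv,\qquad g(z)=\sum_{m\in\mathbb Z}w\Big(z+\frac{2\pi im}\delta\Big)^2f\Big(z+\frac{2\pi im}\delta\Big).
\end{equation}
Since $w(z)=O(1/|\operatorname{Im}z|)$ on the strip, the series converges locally uniformly, and $g$ has period $2\pi i/\delta$. The numbers $w(z+2\pi im/\delta)$ are the Fourier coefficients of $v\mapsto e^{\delta v(z-s)}$. At $z=s$ they equal $1$ for $m=0$ and vanish otherwise, so $g(s)=x$. By Parseval's identity,
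\begin{equation}
\sum_m\Big|w\Big(z+\frac{2\pi im}\delta\Big)\Big|^2=\int_{-1/2}^{1/2}e^{2\delta v(\re z-s)}dv\le\frac{\sinh\delta}\delta\le e^{\delta^2/6}.
\end{equation}
Thus $\|g\|\le c:=e^{\ve/6}$.

\emph{Smoothness on the line $\re z=s$.} Vertical translates of $g$ have the same norm, so $N_{\re z}(g(z))\le c$ throughout the strip. Lemma~\ref{lem:lip} then gives $N_s(g(z))\le ec$ whenever $|\re z-s|\le1/\Gamma$. Cauchy's estimate on discs of radius $1/\Gamma$ yields
\begin{equation}\label{eq:cauchy}
N_s(g''(s+it))\le2ec\,\Gamma^2\qquad(t\in\mathbb R).
\end{equation}

\emph{Truncation.} Let $\nu$ be the Fej\'er--Korovkin kernel, the probability density on $[-\pi,\pi]$ proportional to
\begin{equation}
\bigg|\sum_{k=0}^K\sin\Big(\frac{(k+1)\pi}{K+2}\Big)e^{ikv}\bigg|^2 .
\end{equation}
It is an even trigonometric polynomial of degree $K$, and $\int\cos v\;\nu(v)\,dv=\cos\frac\pi{K+2}$. Since $v^2\le\frac{\pi^2}2(1-\cos v)$ on $[-\pi,\pi]$, we have $\int v^2\nu(v)\,dv\le25/K^2$. Put
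\begin{equation}
\tilde g(z)=\int_{-\pi}^\pi g(z+iv/\delta)\,\nu(v)\,dv .
\end{equation}
Then $\|\tilde g\|\le c$. The periodic function $g$ has a Laurent expansion in $e^{\delta(z-s)}$, and averaging against $\nu$ removes all powers of modulus above $K$. So the coefficients of $\tilde g$ are feasible in~\eqref{eq:program} for $x'=\tilde g(s)$, and $S(x')\le c$. In the Taylor expansion of $g$ at $s$, the linear term averages to zero because $\nu$ is even. By~\eqref{eq:cauchy},
\begin{equation}
N_s(x-x')\le ec\,\Gamma^2\frac{25}{K^2\delta^2}\le\frac{e^{7/6}}9\,\ve\le0.36\,\ve .
\end{equation}

\emph{Correction.} The function $S$ is homogeneous and subadditive. The ratio $\kappa=\sup_{x\ne0}S(x)/N_s(x)$ is finite, as the choice $x_0=x$ shows. For every $x$ with $N_s(x)<1$ we have proved $S(x)\le S(x')+S(x-x')\le c+0.36\,\ve\kappa$. Hence
\begin{equation}
\kappa\le\frac{e^{\ve/6}}{1-0.36\,\ve}\le e^\ve ,
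\end{equation}
which completes the proof of Theorem~\ref{thm:program}.

\section{Regularized divergences as interpolation norms}\label{sec:div}

We now construct the two pairs of norms to which Theorem~\ref{thm:program} will be applied. Both are defined by $\sA_1$ and $\sB_1$ alone.

\subsection{Petz R\'enyi divergence}

Let $V=\{X:X=\PB X\PA\}$ and $J=\PB\PA\in V$. Define
\begin{equation}\label{eq:petznorms}
N_0(X)=h_{\sA}(X^\dagger X)^{1/2},\qquad N_1(X)=h_{\sB}(XX^\dagger)^{1/2},\qquad\phi(s)=2\log N_s(J).
\end{equation}
By~\eqref{eq:L}, both norms lie between $e^{-L/2}\|X\|_2$ and $\|X\|_2$. Hence $\phi$ is convex and $L$-Lipschitz on $[0,1]$. Moreover $\phi(0)\le0$ and $\phi(1)=-r_0\le0$.

\begin{prop}[Petz divergence]\label{prop:petz}
For all $n$ and $0<s<1$,
\begin{equation}\label{eq:petz}
c_n^{-1}e^{n\phi(s)}\le\tr[\bar\rho_n^{\,1-s}\bar\sigma_n^{\,s}]\le\max_{\rho_n\in\sA_n,\,\sigma_n\in\sB_n}\tr[\rho_n^{1-s}\sigma_n^s]\le e^{n\phi(s)} .
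\end{equation}
Consequently $\DP^\infty(\sA\|\sB)=\phi(1-\alpha)/(\alpha-1)$ for $0<\alpha<1$.
\end{prop}

\begin{proof}
For the last inequality, we may assume that $\rho_n$ and $\sigma_n$ have supports $\PA^{\ox n}$ and $\PB^{\ox n}$. The general case follows by mixing in $\rho_0^{\ox n}$ and $\sigma_0^{\ox n}$ and using continuity. On $V^{\ox n}$, put $R_0(X)=\|X\rho_n^{1/2}\|_2$ and $R_1(X)=\|\sigma_n^{1/2}X\|_2$. By (I4),
\begin{equation}
R_s(J^{\ox n})^2=\tr[\rho_n^{1-s}\sigma_n^s].
\end{equation}
Assumption (M2) gives $R_j(X^{\ox n})\le N_j(X)^n$, so Lemma~\ref{lem:tensor}(a) applies with $c=1$.

The middle inequality follows from (M1). For the first, define $R_0,R_1$ using $\bar\rho_n,\bar\sigma_n$, and let $N_0^*(y)\le1$. For every $X\in V$,
\begin{equation}
\max_{\rho\in\sA_1}\big\{\tr[\rho X^\dagger X]-2\re y(X)+1\big\}\ge(N_0(X)-1)^2\ge0 .
\end{equation}
By the minimax theorem, one $\rho\in\sA_1$ makes the expression in braces nonnegative for all $X$. Optimizing over scalar multiples of $X$ gives $|y(X)|\le\|X\rho^{1/2}\|_2$. Thus $y(X)=\tr[W^\dagger X\rho^{1/2}]$ for some $W$ with $\|W\|_2\le1$. Taking tensor powers and using~\eqref{eq:dom},
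\begin{equation}
|y^{\ox n}(X)|\le\|X(\rho^{\ox n})^{1/2}\|_2\le\sqrt{c_n}\,R_0(X)\qquad(X\in V^{\ox n}).
\end{equation}
The same argument, with multiplication on the left, applies to $N_1$ and $R_1$. Lemma~\ref{lem:tensor}(b) with $c=\sqrt{c_n}$ finishes the proof.
\end{proof}

\subsection{Umegaki relative entropy}

For general stable families, $\DP^\infty$ can be discontinuous at $\alpha=1$~\cite{FH}. We need continuity at a rate polynomial in $d$ and $L$. As in~\cite{FFFaep}, we obtain it through the measured relative entropy.

\begin{prop}[Rate of convergence at order one]\label{prop:stein}
Suppose $\PA\le\PB$. Then $D^\infty(\sA\|\sB)$ exists, and for all integers $m\ge1$ and all $0<s\le\frac12$,
\begin{equation}\label{eq:stein}
0\le D^\infty(\sA\|\sB)+\frac{\phi(s)}s\le\frac{d^2\log(m+1)+1}m+smL^2 .
\end{equation}
\end{prop}

\begin{proof}
Restrict to the support of $\sigma_0$, so that $\PB=I$. Write $D_m=D(\sA_m^{\iid}\|\sB_m^{\iid})$, which is finite, and $b_m=d^2\log(m+1)+1$. By~\eqref{eq:petz} and $\DP\le D$,
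\begin{equation}\label{eq:stein1}
-\frac{\phi(s)}s\le\frac1mD(\sA_m\|\sB_m)\le\frac{D_m}m .
\end{equation}

The permutation-invariant operators on $m$ systems form an algebra of dimension at most $(m+1)^{d^2}$. So each element of $\sB_m^{\iid}$ has at most that many distinct eigenvalues. By Lemma~\ref{lem:pinch} and the minimax theorem, there is $W'>0$ with
\begin{equation}
\min_{\rho\in\sA_m^{\iid}}\tr[\rho\log W']+1-a\ge D_m-b_m+\log2,\qquad a:=\max_{\sigma\in\sB_m^{\iid}}\tr[\sigma W'].
\end{equation}
Put $W=(I+W'/a)/2$. Since $1-a\le-\log a$, all $\rho\in\sA_1$ and $\sigma\in\sB_1$ satisfy
\begin{equation}
\tr[\rho^{\ox m}\log W]\ge D_m-b_m,\qquad\tr[\sigma^{\ox m}W]\le1 .
\end{equation}
The choice $\sigma=\sigma_0$ shows that $\frac12I\le W\le e^{mL}I$. Hence the spectrum of $\log W$ lies in an interval of length $2mL$. With $t=s/(1-s)\le2s$, Hoeffding's lemma gives
\begin{equation}
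\log\tr[\rho^{\ox m}W^{-t}]\le-t(D_m-b_m)+\tfrac12t^2m^2L^2 .
\end{equation}
Now measure $mk$ systems in an eigenbasis of $W^{\ox k}$. By data processing and H\"older's inequality,
\begin{equation}
\tr[\bar\rho_{mk}^{\,1-s}\bar\sigma_{mk}^{\,s}]\le\tr[\bar\rho_{mk}(W^{-t})^{\ox k}]^{1-s}\,\tr[\bar\sigma_{mk}W^{\ox k}]^s\le e^{-ks(D_m-b_m)+ks^2m^2L^2}.
\end{equation}
Letting $k\to\infty$ and using~\eqref{eq:petz}, we obtain
\begin{equation}\label{eq:stein2}
-\frac{\phi(s)}s\ge\frac{D_m-b_m}m-smL^2 .
\end{equation}
Let $D^*=\sup_{0<s\le1/2}(-\phi(s)/s)$. Equations~\eqref{eq:stein1} and~\eqref{eq:stein2} give $D^*\le\frac1mD(\sA_m\|\sB_m)\le D_m/m\le D^*+b_m/m$. So $D^\infty=D^*$, and inserting $D_m/m\ge D^*$ into~\eqref{eq:stein2} proves~\eqref{eq:stein}.
\end{proof}

\subsection{Sandwiched R\'enyi divergence}

Suppose $\PA\le\PB$, and again restrict the space so that $\PB=I$. On the space of all matrices, define
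\begin{equation}\label{eq:sandnorms}
\tN_0(Z)=\|Z\|_1,\qquad\tN_1(Z)=\min\bigg\{t\ge0:\begin{pmatrix}t\sigma&Z\\Z^\dagger&t\sigma'\end{pmatrix}\ge0\text{ for some }\sigma,\sigma'\in\sB_1\bigg\}.
\end{equation}
Convexity of $\sB_1$ makes $\tN_1$ a norm. Its unit ball consists of the matrices $\sigma^{1/2}C\sigma'^{1/2}$ with $\|C\|_\infty\le1$. Hence $\tN_0\le\tN_1\le e^L\tN_0$, and the function
\begin{equation}
\tphi(u)=\log\min_{\rho\in\sA_1}\tN_u(\rho)\qquad(0\le u\le1)
\end{equation}
is $L$-Lipschitz with values in $[0,L]$.

The dual norm is $\tN_1^*(Y)=\max_{\sigma,\sigma'\in\sB_1}\|\sigma'^{1/2}Y\sigma^{1/2}\|_1$. Recall the semidefinite formula for the trace norm,
\begin{equation}\label{eq:tracenorm}
\|\sigma'^{1/2}Y\sigma^{1/2}\|_1=\inf\bigg\{\frac{\tr[\sigma'E]+\tr[\sigma F]}2:\begin{pmatrix}E&Y\\Y^\dagger&F\end{pmatrix}\ge0\bigg\}.
\end{equation}
Exchange the maximum and the infimum. The resulting infimum is attained because $h_{\sB}(E)\ge e^{-L}\tr E$. After rescaling $(E,F)$ to $(tE,F/t)$, we find that $\tN_1^*(Y)\le1$ if and only if there are $E,F$ with
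\begin{equation}\label{eq:dualball}
\begin{pmatrix}E&Y\\Y^\dagger&F\end{pmatrix}\ge0,\qquad h_{\sB}(E)\le1,\qquad h_{\sB}(F)\le1 .
\end{equation}

\begin{prop}[Sandwiched divergence]\label{prop:sand}
Suppose $\PA\le\PB$ and $\sA$ is sequential. Let $0<u<1$ and $\alpha=1/(1-u)$. There is a single-copy operator $T\ge0$ such that, for all $n$, all $\rho_n\in\sA_n$ and all positive definite $\sigma_n\in\sB_n$,
\begin{equation}\label{eq:T}
\tr[\rho_nT^{\ox n}]\ge e^{n\tphi(u)},\qquad\|\sigma_n^{u/2}T^{\ox n}\sigma_n^{u/2}\|_{1/u}\le1 .
\end{equation}
Moreover,
\begin{equation}\label{eq:sand}
n\tphi(u)\le u\,\DS(\sA_n\|\sB_n)\le n\tphi(u)+\log c_n .
\end{equation}
Consequently $\DS^\infty(\sA\|\sB)=\tphi(u)/u$.
\end{prop}

\begin{proof}
A positive semidefinite $2\times2$ block matrix stays positive semidefinite when each block is replaced by its $n$th tensor power, since the result is a principal submatrix of the full tensor power.

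Let $R_0,R_u,R_1$ be the norms in (I5) for a positive definite $\sigma_n\in\sB_n$. Applying this observation to~\eqref{eq:dualball}, and then using (M2) and~\eqref{eq:tracenorm}, gives $R_1^*(Y^{\ox n})\le\tN_1^*(Y)^n$. The dual norms at $0$ are operator norms, which are multiplicative. By Lemma~\ref{lem:tensor}(b),
\begin{equation}\label{eq:s1}
R_u^*(Y^{\ox n})\le\tN_u^*(Y)^n,\qquad\tN_u(Z)^n\le R_u(Z^{\ox n}).
\end{equation}
Write $\bar R$ for the norms defined by $\bar\sigma_n$. Applying the same observation to~\eqref{eq:sandnorms}, and then using~\eqref{eq:dom}, gives $\bar R_1(Z^{\ox n})\le c_n\tN_1(Z)^n$. By Lemma~\ref{lem:tensor}(a),
\begin{equation}\label{eq:s2}
\bar R_u(Z^{\ox n})\le c_n\tN_u(Z)^n .
\end{equation}
For a state $\rho_n$ we have $\log R_u(\rho_n)=u\DS(\rho_n\|\sigma_n)$. So~\eqref{eq:s2}, with $Z$ the minimizer defining $\tphi(u)$, proves the upper bound in~\eqref{eq:sand}.

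By~\eqref{eq:s1} and~\eqref{eq:s2}, $\tN_u(Z)=\lim_n\bar R_u(Z^{\ox n})^{1/n}$. Hence $\tN_u$ is monotone on positive semidefinite matrices. The convex set $\{\rho+X:\rho\in\sA_1,\,X\ge0\}$ is therefore disjoint from the open $\tN_u$-ball of radius $e^{\tphi(u)}$. Separation gives $Y$ with $\tN_u^*(Y)\le1$ and $\re\tr[YZ]\ge e^{\tphi(u)}$ on that set.

Both $\tN_0$ and $\tN_1$ are invariant under adjoints. So is $\tN_u$, as one sees by replacing $f(z)$ with $f(\bar z)^\dagger$. Thus $T=(Y+Y^\dagger)/2$ has the same two properties as $Y$. It is positive semidefinite because $X\ge0$ is arbitrary. Now~\eqref{eq:reverse} and~\eqref{eq:s1} give~\eqref{eq:T}.

Finally, \eqref{eq:T} implies $e^{n\tphi(u)}\le\tr[\rho_nT^{\ox n}]\le R_u(\rho_n)$. This is the lower bound in~\eqref{eq:sand} for positive definite $\sigma_n$. For singular $\sigma_n$, pass to $(1-\eta)\sigma_n+\eta\sigma_0^{\ox n}$, which increases the divergence by at most $-\log(1-\eta)$, and let $\eta\to0$.
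\end{proof}

\section{Error exponents and strong converse exponent}\label{sec:exp}

This section expresses the operational exponents through $\phi$ and $\tphi$. Define
\begin{equation}
H(r)=\sup_{0\le s<1}\frac{-\phi(s)-sr}{1-s},\qquad H^*(r)=\max_{0\le u\le1}\{ur-\tphi(u)\}.
\end{equation}

\subsection{Hoeffding and Chernoff exponents}

\begin{theorem}[Error exponents]\label{thm:hoeff}
Suppose $\sB$ consists of states. Then the Chernoff exponent exists and equals $-\min_{0\le s\le1}\phi(s)$. For $r>r_0$,
\begin{equation}
\lim_{n\to\infty}-\frac1n\log\alpha_{n,r}=H(r)=H_r^\infty(\sA\|\sB)=\mathfrak H_r^\infty(\sA\|\sB).
\end{equation}
\end{theorem}

\begin{proof}[Proof of the lower bound]
Let $0<s<1$ and $R\in\mathbb R$. The minimax theorem, Lemma~\ref{lem:chernoff} and~\eqref{eq:petz} give
\begin{equation}
\min_{0\le M\le I}\big\{\alpha(\sA_n,M)+e^{nR}\beta(\sB_n,M)\big\}\le e^{n(sR+\phi(s))}.
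\end{equation}
The choice $R=0$ gives the bound on the Chernoff exponent. The choice $R=(r+\phi(s))/(1-s)$ gives a test with Type-II error at most $e^{-nr}$ and Type-I error at most $e^{n(\phi(s)+sr)/(1-s)}$. Hence $\alpha_{n,r}\le e^{-nH(r)}$.
\end{proof}

\begin{proof}[Proof of the upper bound]
We use blocks, as in~\cite{FH}. Let $a,b\ge0$ and $\gamma>0$ satisfy
\begin{equation}\label{eq:ab}
(1-s)a+sb+\phi(s)\ge2\gamma\qquad(0\le s\le1).
\end{equation}
We claim that, for large $n$, no test has both Type-I error at most $e^{-na}$ and Type-II error at most $e^{-nb}$.

Take any $m$ with $\log c_m\le m\gamma$. The function $\tr[(e^{ma}\rho)^{1-s}(e^{mb}\sigma)^s]$ is convex in $s$, and concave in $(\rho,\sigma)$ by Lieb's theorem. By~\eqref{eq:petz} and the minimax theorem, there are $\rho_m\in\sA_m^{\iid}$ and $\sigma_m\in\sB_m^{\iid}$ with
\begin{equation}\label{eq:pair}
\tr[(e^{ma}\rho_m)^{1-s}(e^{mb}\sigma_m)^s]\ge e^{m\gamma}\qquad(0<s<1).
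\end{equation}

Suppose $M$ is a test on $n$ systems with the stated errors. Then $\operatorname{Sym}(M)$ has the same errors on tensor powers. By~\eqref{eq:dom}, its errors on $\sA_n^{\av}$ and $\sB_n^{\av}$ are at most $c_ne^{-na}$ and $c_ne^{-nb}$. Let $k=\lceil n/m\rceil$ and extend $\operatorname{Sym}(M)$ by the identity to $mk$ systems. The $n$-system marginals of $\rho_m^{\ox k}$ and $\sigma_m^{\ox k}$ lie in $\sA_n^{\av}$ and $\sB_n^{\av}$. In the notation of Lemma~\ref{lem:chernoff}, this gives
\begin{equation}
p\big((e^{ma}\rho_m)^{\ox k},(e^{mb}\sigma_m)^{\ox k}\big)\le c_n(e^{ma}+e^{mb})=e^{o(n)}.
\end{equation}
By that lemma and~\eqref{eq:pair}, the left side is at least $e^{n\gamma-o(n)}$. This proves the claim.

For the Chernoff exponent, take $a=b>-\min\phi$. For the Hoeffding exponent, take $b=r$ and any $a>H(r)$. Such $a$ exists because $\phi$ is continuous and $r>-\phi(1)$. The left side of~\eqref{eq:ab} is then positive for $s<1$ by the definition of $H(r)$, and at $s=1$ because $r>r_0$. So a suitable $\gamma$ exists.

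It remains to identify the two divergences. Proposition~\ref{prop:petz} gives $\mathfrak H_r^\infty=H(r)$. It also shows that every term of the sequence in~\eqref{eq:Hreg} is at least $H(r)$. By~\eqref{eq:pair}, the $m$th term is at most $a$ for all large $m$. Hence $H_r^\infty=H(r)$.
\end{proof}

\subsection{Strong converse exponent}

\begin{theorem}[Strong converse exponent]\label{thm:sc}
Suppose $\PA\le\PB$ and both families are sequential. For every $r>0$,
\begin{equation}
\lim_{n\to\infty}-\frac1n\log(1-\alpha_{n,r})=H^*(r)=\sup_{\alpha>1}\frac{\alpha-1}\alpha\big(r-\DS^\infty(\sA\|\sB)\big).
\end{equation}
\end{theorem}

The second equality follows from Proposition~\ref{prop:sand} and the continuity of $\tphi$. We keep the convention $\PB=I$.

\begin{proof}[Proof of the lower bound]
For any test $M$ and $u=1-1/\alpha\in(0,1)$, data processing gives $\tr[\rho_nM]\le\tr[\sigma_nM]^ue^{u\DS(\rho_n\|\sigma_n)}$ whenever the divergence is finite. By~\eqref{eq:sand}, $1-\alpha_{n,r}\le c_ne^{-n(ur-\tphi(u))}$. Now optimize over $u$.
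\end{proof}

For the upper bound we first turn the operator $T$ of Proposition~\ref{prop:sand} into a measurement on a block.

\begin{lemma}[Block observables]\label{lem:block}
Under the assumptions of Theorem~\ref{thm:sc}, let $m\ge1$ and $v=mL+3$. For each $u\in[0,1]$ there is an operator $W_u$ on $m$ systems with $\frac12I\le W_u\le e^{mL}I$ such that
\begin{equation}
\tr[\sigma W_u]\le1\quad(\sigma\in\sB_m),\qquad\tr[\rho\,(W_u)^u]\ge\frac{e^{m\tphi(u)}}{12v}\quad(\rho\in\sA_m).
\end{equation}
\end{lemma}

\begin{proof}
By compactness and continuity it suffices to treat $0<u<1$. The set $\mathcal W=\{W\ge0:W^u\ge T^{\ox m}/v\}$ is convex, since $t^u$ is operator concave.

Given $\sigma\in\sB_m$, put $\sigma'=(\sigma+\sigma_0^{\ox m})/2$. Round its eigenvalues down to integer powers of $e$, and call the result $\hat\sigma$. Then $\hat\sigma$ commutes with $\sigma'$, has at most $v$ distinct eigenvalues, and satisfies $\hat\sigma\le\sigma'$ and $\sigma\le2e\hat\sigma$. Let $\mathcal P$ be the pinching by $\hat\sigma$. By Lemma~\ref{lem:pinch}, $W=\mathcal P(T^{\ox m})^{1/u}$ belongs to $\mathcal W$. Pinching contracts Schatten norms, so~\eqref{eq:T} gives
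\begin{equation}
\tr[\sigma W]\le2e\,\big\|\mathcal P(\hat\sigma^{u/2}T^{\ox m}\hat\sigma^{u/2})\big\|_{1/u}^{1/u}\le2e\,\big\|\sigma'^{u/2}T^{\ox m}\sigma'^{u/2}\big\|_{1/u}^{1/u}\le2e .
\end{equation}
By the minimax theorem, one $W'\in\mathcal W$ satisfies $\tr[\sigma W']\le6$ for all $\sigma\in\sB_m$. Put $W_u=(I+W'/6)/2$. Then $\tr[\sigma W_u]\le1$, and the choice $\sigma=\sigma_0^{\ox m}$ gives $W_u\le e^{mL}I$. Finally $(W_u)^u\ge T^{\ox m}/(12v)$, so~\eqref{eq:T} gives the last claim.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sc}]
Fix $m$, divide the systems into $k=\lfloor n/m\rfloor$ consecutive blocks, and discard the remainder. The test measures the blocks in turn and chooses the order $u$ according to the outcomes so far.

Let $\chi$ be the convex envelope of $\tphi$ on $[0,1]$. Then $0\le\chi\le\tphi\le L$ and $\max_u\{ur-\chi(u)\}=H^*(r)$. For $0\le j\le k$ and $y\in\mathbb R$, define
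\begin{equation}
\Phi_j(y)=\min_{0\le u\le1}\big\{uy+jm\chi(u)+\sqrt k\,(u^2-1)\big\},
\end{equation}
and let $u_j(y)$ be the minimizer. The expression in braces exceeds its minimum by at least $\sqrt k\,(u-u_j(y))^2$. Hence, for all real $t$,
\begin{equation}\label{eq:pot}
\Phi_j(y+t)\ge\Phi_j(y)+u_j(y)\,t-\frac{t^2}{4\sqrt k},\qquad\Phi_j(y)+m\chi(u_j(y))\ge\Phi_{j+1}(y).
\end{equation}

Start from $y_0=-nr$. On block $i$, measure $W_u$ with $u=u_{k-i}(y_{i-1})$. If the observed eigenvalue is $w_i$, set $y_i=y_{i-1}+\log w_i$. At the end, accept the null hypothesis with probability $\min\{1,e^{y_k}\}$.

By (M3), the state of a block conditioned on the earlier outcomes lies in $\sA_m$ under the null hypothesis, and in $\sB_m$ under the alternative. Under the alternative, each $w_i$ therefore has conditional mean at most one. The Type-II error is at most $\mathbb E\,e^{y_k}\le e^{-nr}$.

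Under the null hypothesis, use $|\log w_i|\le mL$, Lemma~\ref{lem:block} and~\eqref{eq:pot}. With $\Delta=\log(12v)+(mL)^2/(4\sqrt k)$, they give
\begin{equation}
\mathbb E\big[e^{\Phi_{k-i}(y_i)}\,\big|\,w_1,\dots,w_{i-1}\big]\ge e^{\Phi_{k-i+1}(y_{i-1})-\Delta}.
\end{equation}
Since $\Phi_0(y)\le\min\{0,y\}$, the acceptance probability is at least $e^{\Phi_k(-nr)-k\Delta}$. Also $\Phi_k(-nr)\ge-nH^*(r)-mL-\sqrt k$. Therefore
\begin{equation}
\limsup_{n\to\infty}-\frac1n\log(1-\alpha_{n,r})\le H^*(r)+\frac{\log(12(mL+3))}m .
\end{equation}
Let $m\to\infty$.
\end{proof}

\section{The polynomial-time algorithm}\label{sec:alg}

The input consists of matrices $\rho_0\in\sA_1$ and $\sigma_0\in\sB_1$ with supports $\PA$ and $\PB$, an accuracy $0<\ve\le1$, and, where relevant, a parameter $\alpha$ or $r$. All of these are rational, which for matrices refers to the real and imaginary parts of the entries. The input length is in particular at least $d^2$. The algorithm may call a subroutine that evaluates $h_{\sA}$ or $h_{\sB}$ at a rational Hermitian matrix within $2^{-b}$. A call is charged $b$ plus the length of the matrix. No access to $\sA_n$ or $\sB_n$ with $n\ge2$ is needed.

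\begin{theorem}[Polynomial-time computation]\label{thm:main}
Let $\sA$ and $\sB$ be multiplicative families, where $\sA$ consists of states and $\PB\PA\neq0$. Each quantity below exists as a limit and depends only on $\sA_1$ and $\sB_1$. A deterministic algorithm computes it within additive error $\ve$, in time polynomial in the input length, in $1/\ve$, and in the parameter indicated.
\begin{itemize}
\item[(a)] $\DP^\infty(\sA\|\sB)$ for $0<\alpha<1$, with parameter $1/(1-\alpha)$.
\item[(b)] If $\sB$ consists of states: the Chernoff exponent, and the error exponent $\lim_n-\frac1n\log\alpha_{n,r}$ for $r>r_0$, the latter with parameter $1/(r-r_0)$.
\item[(c)] If $\PA\le\PB$: the regularized relative entropy $D^\infty(\sA\|\sB)$.
\item[(d)] If $\PA\le\PB$ and $\sA$ is sequential: $\DS^\infty(\sA\|\sB)$ for $\alpha>1$, with parameter $1/(\alpha-1)$.
\item[(e)] If $\PA\le\PB$ and both families are sequential: the strong converse exponent $\lim_n-\frac1n\log(1-\alpha_{n,r})$ for $r>0$.
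\end{itemize}
\end{theorem}

\begin{proof}
Existence and dependence on $\sA_1,\sB_1$ were shown in Sections~\ref{sec:div} and~\ref{sec:exp}.

\emph{Preprocessing.} The nonzero eigenvalues of $\rho_0$ are at most one, so each is at least their product. Up to sign, this product is a coefficient of the characteristic polynomial, and so is a rational number of polynomial length. The same holds for $\sigma_0$. We can thus compute a polynomially bounded integer $L$ satisfying~\eqref{eq:L}. The projections $\PA,\PB$ are rational of polynomial length, so $-\log\tr[\PA\PB]$ is polynomially bounded. So is $r_0\le L-\log\tr[\PA\PB]$. We use coordinates in orthonormal bases of the two supports, which Gram--Schmidt orthogonalization provides to any precision in polynomial time.

\emph{Computing $\phi(s)$.} By the Lipschitz bound, moving $s$ into $[\frac\ve{2L},1-\frac\ve{2L}]$ changes $\phi$ by at most $\ve/2$. Apply Theorem~\ref{thm:program} to the norms~\eqref{eq:petznorms} with accuracy $\ve/8$. Then $K$ and $G$ are polynomial in $L$ and $1/\ve$.

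Eliminate $x_0=J-\sum_{k\ne0}x_k$. The objective in~\eqref{eq:program} becomes a convex function of polynomially many real variables. It can be evaluated within $2^{-b}$ in time polynomial in $b$, using $2G$ calls to the subroutine. By~\eqref{eq:coeff}, a minimizer lies in a ball whose radius has a polynomially bounded logarithm. By (I1), $N_s(J)^2\ge e^{-L}\tr[\PA\PB]$, so polynomially many bits of additive accuracy determine $S(J)$ within a factor $e^{\pm\ve/8}$. Lemma~\ref{lem:gls} supplies them. This computes $\phi(s)$ within $\ve$ in polynomial time, uniformly in $s\in[0,1]$.

\emph{Computing $\tphi(u)$.} Move $u$ away from the endpoints in the same way, and let $S$ be the program~\eqref{eq:program} for the norms~\eqref{eq:sandnorms}. The value $\tN_1(Z)$ is the maximum of $\re\tr[YZ]$ over the block matrices~\eqref{eq:dualball}. These form a convex body that contains all matrices between $0$ and $I$, and whose elements have trace at most $2e^L$. Membership can be tested approximately with the subroutine. So Lemma~\ref{lem:gls} evaluates $\tN_1$ in polynomial time. It also evaluates the trace distance from a Hermitian $Z$ to $\sA_1$,
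\begin{equation}
\operatorname{dist}(Z,\sA_1)=\max_{-I\le X\le I}\{\tr[XZ]-h_{\sA}(X)\}.
\end{equation}
Since $S$ is subadditive and $S\le e^{L+1}\|\cdot\|_1$, we have
\begin{equation}
\min_{\rho\in\sA_1}S(\rho)=\min_{Z=Z^\dagger}\big\{S(Z)+e^{L+1}\operatorname{dist}(Z,\sA_1)\big\}.
\end{equation}
The right side is one convex minimization in $Z$ and $(x_k)_{k\neq0}$. Its value lies in $[e^{-1},e^{L+1}]$, and~\eqref{eq:coeff} bounds a minimizer as before. Lemma~\ref{lem:gls} and Theorem~\ref{thm:program} now give $\tphi(u)$ within $\ve$ in polynomial time, uniformly in $u\in[0,1]$.

\emph{Parts (a) and (d).} Use Propositions~\ref{prop:petz} and~\ref{prop:sand}, computing $\phi$ within $(1-\alpha)\ve$ and $\tphi$ within $(1-1/\alpha)\ve$.

\emph{Part (b).} For the Chernoff exponent, minimize $\phi$ over a grid of mesh $\ve/(2L)$. For $H(r)$, substitute $t=s/(1-s)$, so that
\begin{equation}
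H(r)=\sup_{t\ge0}F(t),\qquad F(t)=-(1+t)\,\phi\Big(\frac t{1+t}\Big)-tr .
\end{equation}
From $0\le-\phi(s)\le r_0+L(1-s)$ we get $F(0)\ge0$ and $F(t)\le L+r_0-t(r-r_0)$. So only $t\le(L+r_0)/(r-r_0)$ matters. The subroutine determines this bound within a factor of two. The function $F$ is Lipschitz with constant $r+r_0+2L$. Since $r/(r-r_0)=1+r_0/(r-r_0)$, a grid of polynomially many values of $t$ suffices. At each of them we compute $\phi$ within $\ve/(2+2t)$.

\emph{Part (c).} Choose a polynomially bounded $m$ with $(d^2\log(m+1)+1)/m\le\ve/3$, and put $s=\ve/(3mL^2)$. Compute $\phi(s)$ within $s\ve/3$ and output $-\phi(s)/s$. By~\eqref{eq:stein}, the error is at most $\ve$. The number $m$ serves only to choose $s$, and no $m$-copy problem is solved.

\emph{Part (e).} Maximize $ur-\tphi(u)$ over a grid of mesh $\ve/(2L)$ that contains $1$. Rounding $u$ up to the grid decreases this function by at most $\ve/2$, whatever the value of $r$. Theorem~\ref{thm:sc} concludes the proof.
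\end{proof}

\begin{remark}[Stability alone is not enough]
No such algorithm exists under the assumptions of the Hoeffding theorem of~\cite{FH}, even with access to all the sets. Take distinct full-rank states $\rho,\sigma$ and put $\sA_n=\{\rho^{\ox n}\}$. Let $\sB_n$ be the set of all states if a given Turing machine halts within $n$ steps, and $\{\sigma^{\ox n}\}$ otherwise. These sets are convex, compact and stable. The Chernoff exponent is zero if the machine halts, and a fixed positive number if it does not.
\end{remark}

\section{Applications}\label{sec:app}

\subsection{The regularized Rains bound}

For a bipartite system, let $\mathscr R_n=\{\sigma\ge0:\|\sigma^{\mathsf T_{B^n}}\|_1\le1\}$, where $\mathsf T$ denotes partial transposition~\cite{Rains,ADVW}. The Rains bound $D(\rho\|\mathscr R_1)$ is not additive~\cite{WD}. Its regularization
\begin{equation}
R^\infty(\rho)=\lim_{n\to\infty}\frac1nD(\rho^{\ox n}\|\mathscr R_n)
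\end{equation}
is therefore a strictly better upper bound on distillable entanglement for some states.

\begin{corollary}[Regularized Rains bound]
For any bipartite state $\rho$ with rational entries, $R^\infty(\rho)$ can be computed within additive error $\ve$ in time polynomial in the encoding length of $\rho$ and in $1/\ve$.
\end{corollary}

\begin{proof}
Take $\sA_n=\{\rho^{\ox n}\}$, $\sB_n=\mathscr R_n$, $\rho_0=\rho$ and $\sigma_0=I/d$. Assumption (M1) is clear. Semidefinite duality gives $h_{\sB}(X)=\min\{\|Y^{\mathsf T_B}\|_\infty:Y\ge X\}$~\cite{FFFaep,BRT}. If $0\le X\le Y$, then $\tr[\sigma_nX^{\ox n}]\le\tr[\sigma_nY^{\ox n}]\le\|Y^{\mathsf T_B}\|_\infty^n$ for $\sigma_n\in\mathscr R_n$. This proves (M2). The set $\mathscr R_1$ contains a ball of inverse-polynomial radius around $I/(2d)$, and approximate membership is an eigenvalue computation. So Lemma~\ref{lem:gls} implements the subroutine in polynomial time. Apply Theorem~\ref{thm:main}(c).
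\end{proof}

\subsection{Adversarial channel discrimination}

A device applies either the channel $\cN$ or the channel $\cM$ in each of $n$ rounds. The tester receives the outputs, and an adversary supplies the inputs~\cite{FFFadv}. We compare four kinds of adversary. The first repeats one input state, the second uses arbitrary product inputs, and the third uses an entangled input. The fourth is adaptive: it keeps a quantum memory, receives the environment of each channel use, and prepares the next input from both. Fang and Hayashi~\cite{FH} asked whether the fourth can force a smaller error exponent than the third.

\begin{corollary}[Adversarial channel discrimination]
Suppose $\cN(I)$ and $\cM(I)$ are not orthogonal.
\begin{itemize}
\item[(i)] The four adversaries give the same Chernoff exponent, and the same error exponent at every rate $r>0$.
\item[(ii)] If the support of $\cN(I)$ lies in that of $\cM(I)$, they also give the same $D^\infty$ and the same strong converse exponent.
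\item[(iii)] For rational Choi matrices and rational $r$, the quantities in (i) and (ii) can be computed within $\ve$ in time polynomial in the encoding length and $1/\ve$. For the error exponent we require $r>r_0$, and the time is also polynomial in $1/(r-r_0)$.
\end{itemize}
\end{corollary}

\begin{proof}
Take closed convex hulls of the sets of outputs, which does not change the errors. In all four cases, $\sA_1$ and $\sB_1$ are the images of $\cN$ and $\cM$, and (M1) holds. Conditioning on a measurement outcome for the first $n$ outputs changes only the weights of the mixture, the state of the remaining inputs, or the joint state of the adversary's memory and environment. What remains is a strategy of the same kind, so (M3) holds.

Parts (i) and (ii) follow from Theorem~\ref{thm:main}, together with $\alpha_{n,r}=0$ for $r\le r_0$. For (iii), let $\rho_0$ and $\sigma_0$ be the images of the maximally mixed state. The subroutine is an eigenvalue computation, because $h_{\sA}(X)=\lambda_{\max}(\cN^\dagger(X))$ and $h_{\sB}(X)=\lambda_{\max}(\cM^\dagger(X))$.
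\end{proof}

Here~\eqref{eq:program} is an explicit semidefinite program. Let $U_{\cN},U_{\cM}$ be Stinespring isometries, and write $F_{j,l}=\sum_ke^{\delta k(j-s)+2\pi ikl/G}X_k$ with $X_k=\PB X_k\PA$. Then
\begin{equation}
S(J)=\min\Big\{t:\ \sum_kX_k=\PB\PA,\ \ \|(F_{0,l}\ox I)U_{\cN}\|_\infty\le t,\ \ \|(F_{1,l}^\dagger\ox I)U_{\cM}\|_\infty\le t\ \text{ for all }l\Big\}.
\end{equation}

\subsection{Compound and arbitrarily varying sources}

Let $\sA_1$ and $\sB_1$ be the convex hulls of two finite lists of rational states. The families $\sA^{\iid},\sB^{\iid}$ describe composite i.i.d.\ sources with these convex parameter sets~\cite{BBH,MSW}, and $\sA^{\av},\sB^{\av}$ describe arbitrarily varying sources. All four are sequential. The support functions are maxima over the lists, and the averages of the lists serve as $\rho_0$ and $\sigma_0$. So Theorem~\ref{thm:main} applies with an explicit polynomial-time subroutine. This includes instances in which the exponents are strictly smaller than those of the worst pair of states.

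\section{Discussion}\label{sec:disc}

For multiplicative families, the regularized formulas for the error exponents can be evaluated with polynomially many single-copy matrices, even though the single-copy divergences are not additive. Theorem~\ref{thm:program} concerns an arbitrary pair of norms, so it applies to any other regularized quantity that can be written as an interpolation norm.

The result has several limitations. The running time is polynomial in $1/\ve$, and we do not know whether $\log(1/\ve)$ is possible. The degree of the polynomial is large for the relative entropy, because we reach order one through nearby R\'enyi orders. A program formulated directly at order one should be smaller. Our bound for the Hoeffding exponent deteriorates as $r\downarrow r_0$, and we have not treated $D^\infty$ when only part of the null hypothesis is supported inside the alternative. Finally, the separable states and the PPT states do not satisfy (M2) in general, so the complexity of the regularized relative entropy of entanglement is not addressed here.

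\appendix[Useful lemmas]

By the minimax theorem we mean Sion's theorem~\cite{Sion}. For a continuous real function that is concave in one variable and convex in the other, on a product of convex sets of which one is compact, the supremum and the infimum can be exchanged.

\begin{lemma}[Domination by a mixture of tensor powers]\label{lem:dom}
For any family $\sC$, there are $\bar\tau_n\in\sC_n^{\iid}$ and $c_n\ge1$ with $\frac1n\log c_n\to0$ such that $\operatorname{Sym}(\tau_n)\le c_n\bar\tau_n$ for all $\tau_n\in\sC_n^{\av}$.
\end{lemma}

\begin{proof}
Choose $\tau_0\in\sC_1$ and $\lambda>0$ with $\tau_0\ge\lambda\Pi$, where $\Pi$ projects onto the span of the supports of $\sC_1$. Fix $\eta>0$ and take a finite $\eta\lambda$-net of $\sC_1$ in operator norm. Each $\tau\in\sC_1$ satisfies $\tau\le\tau'+\eta\tau_0$ for some $\tau'$ in the net. So the finite set $\mathcal F\subseteq\sC_1$ of the operators $(\tau'+\eta\tau_0)/(1+\eta)$ dominates every element of $\sC_1$ up to a factor $1+\eta$.

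Let $\tau_1,\dots,\tau_n\in\mathcal F$ have empirical distribution $p$, and let $\tau_p=\frac1n\sum_i\tau_i$. The type class of $p$ has probability at least $(n+1)^{-|\mathcal F|}$ under $p^{\ox n}$. Expanding $\tau_p^{\ox n}$ therefore gives
\begin{equation}
\operatorname{Sym}(\tau_1\ox\cdots\ox\tau_n)\le(n+1)^{|\mathcal F|}\,\tau_p^{\ox n}.
\end{equation}
Let $\bar\tau_n$ be the uniform average of $\tau_p^{\ox n}$ over all types $p$. The required inequality holds with $c_n=(1+\eta)^n(n+1)^{2|\mathcal F|}$. Now let $\eta$ tend to zero sufficiently slowly with $n$.
\end{proof}

The remaining statements are known.

\begin{lemma}[Quantum Chernoff bound~\cite{Aud,NS,ANSV}]\label{lem:chernoff}
For $X,Y\ge0$, let $p(X,Y)=\min_{0\le M\le I}\{\tr[X(I-M)]+\tr[YM]\}$. Then $p(X,Y)\le\tr[X^{1-s}Y^s]$ for $0<s<1$, and
\begin{equation}
\lim_{k\to\infty}\frac1k\log p(X^{\ox k},Y^{\ox k})=\inf_{0<s<1}\log\tr[X^{1-s}Y^s].
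\end{equation}
\end{lemma}

The limit is usually stated for states. Its lower bound follows from Cram\'er's theorem and the Nussbaum--Szko\l a inequality $p(X,Y)\ge\frac12\sum_{i,j}\min\{x_i,y_j\}|\langle e_i|f_j\rangle|^2$, where $(x_i,e_i)$ and $(y_j,f_j)$ are the eigenpairs of $X$ and $Y$. Neither step needs unit trace.

\begin{lemma}[Pinching~\cite{HayBook} and the measured relative entropy~\cite{BFT}]\label{lem:pinch}
Let $\sigma\ge0$ have at most $v$ distinct eigenvalues, and let $\mathcal P$ be the pinching by its spectral projections. Then $X\le v\,\mathcal P(X)$ for all $X\ge0$. For every state $\rho$,
\begin{equation}
D(\rho\|\sigma)-\log v\le\sup_{W>0}\{\tr[\rho\log W]+1-\tr[\sigma W]\}.
\end{equation}
\end{lemma}

\begin{lemma}[Ellipsoid method~{\cite[Section~4.3]{GLS}}]\label{lem:gls}
Let a convex body in $\mathbb R^q$ be given by a weak membership oracle, a rational ball that it contains, and a rational ball that contains it. Let a convex function on $\mathbb R^q$ be given by an oracle that evaluates it to any requested accuracy. Its minimum over the body can be computed within $2^{-b}$ by a deterministic oracle algorithm, in time polynomial in $q$, $b$ and the encoding lengths of the balls and of the oracle's answers.
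\end{lemma}

\begin{thebibliography}{99}
\bibitem{HP} F.~Hiai and D.~Petz, ``The proper formula for relative entropy and its asymptotics in quantum probability,'' \emph{Commun. Math. Phys.}, vol.~143, 1991.
\bibitem{ON} T.~Ogawa and H.~Nagaoka, ``Strong converse and Stein's lemma in quantum hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, 2000.
\bibitem{BBH} M.~Berta, F.~G.~S.~L.~Brand\~ao, and C.~Hirche, ``On composite quantum hypothesis testing,'' \emph{Commun. Math. Phys.}, vol.~385, 2021.
\bibitem{FFFaep} K.~Fang, H.~Fawzi, and O.~Fawzi, ``Generalized quantum asymptotic equipartition,'' arXiv:2411.04035.
\bibitem{FFFadv} K.~Fang, H.~Fawzi, and O.~Fawzi, ``Adversarial quantum channel discrimination,'' arXiv:2506.03060.
\bibitem{Hay07} M.~Hayashi, ``Error exponent in asymmetric quantum hypothesis testing and its application to classical-quantum channel coding,'' \emph{Phys. Rev. A}, vol.~76, 2007.
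\bibitem{Nag} H.~Nagaoka, ``The converse part of the theorem for quantum Hoeffding bound,'' arXiv:quant-ph/0611289.
\bibitem{ANSV} K.~M.~R.~Audenaert, M.~Nussbaum, A.~Szko\l a, and F.~Verstraete, ``Asymptotic error rates in quantum hypothesis testing,'' \emph{Commun. Math. Phys.}, vol.~279, 2008.
\bibitem{FH} K.~Fang and M.~Hayashi, ``Error exponents of quantum state discrimination with composite correlated hypotheses,'' arXiv:2508.12901.
\bibitem{MO} M.~Mosonyi and T.~Ogawa, ``Quantum hypothesis testing and the operational interpretation of the quantum R\'enyi relative entropies,'' \emph{Commun. Math. Phys.}, vol.~334, 2015.
\bibitem{MSW} M.~Mosonyi, Z.~Szil\'agyi, and M.~Weiner, ``On the error exponents of binary state discrimination with composite hypotheses,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022.
\bibitem{BRT} S.~Beigi, R.~Rubboli, and M.~Tomamichel, ``Additivity of quantum relative entropies as a single-copy criterion,'' arXiv:2507.05696.
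\bibitem{FFFeff} K.~Fang, H.~Fawzi, and O.~Fawzi, ``Efficient approximation of regularized relative entropies and applications,'' arXiv:2502.15659.
\bibitem{BP} B.~Bergh and M.~Parentin, ``Permutation invariant optimization problems in quantum information theory: A framework for channel fidelity and beyond,'' arXiv:2604.27040.
\bibitem{XF} Y.~Xu and K.~Fang, ``Finite attainment and efficient computation of regularized quantum channel relative entropy,'' arXiv:2611.02425.
\bibitem{LMR} L.~Lami, F.~A.~Mele, and B.~Regula, ``Computable entanglement cost under positive partial transpose operations,'' \emph{Phys. Rev. Lett.}, vol.~134, 2025.
\bibitem{Beigi} S.~Beigi, ``Sandwiched R\'enyi divergence satisfies data processing inequality,'' \emph{J. Math. Phys.}, vol.~54, 2013.
\bibitem{Kosaki} H.~Kosaki, ``Applications of the complex interpolation method to a von Neumann algebra: Non-commutative $L^p$-spaces,'' \emph{J. Funct. Anal.}, vol.~56, 1984.
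\bibitem{FMVW} P.~E.~Frenkel, M.~Mosonyi, P.~Vrana, and M.~Weiner, ``Error bounds for composite quantum hypothesis testing and a new characterization of the weighted Kubo-Ando geometric means,'' arXiv:2503.13379.
\bibitem{Cwikel} M.~Cwikel, ``Complex interpolation spaces, a discrete definition and reiteration,'' \emph{Indiana Univ. Math. J.}, vol.~27, 1978.
\bibitem{Avni} E.~Avni, ``The periodic complex method in interpolation spaces,'' preprint, 2011.
\bibitem{ANNRW} A.~Andoni, A.~Naor, A.~Nikolov, I.~Razenshteyn, and E.~Waingarten, ``H\"older homeomorphisms and approximate nearest neighbors,'' in \emph{Proc. IEEE FOCS}, 2018.
\bibitem{BHLP} F.~G.~S.~L.~Brand\~ao, A.~W.~Harrow, J.~R.~Lee, and Y.~Peres, ``Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.
\bibitem{Blackwell} D.~Blackwell, ``An analog of the minimax theorem for vector payoffs,'' \emph{Pacific J. Math.}, vol.~6, 1956.
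\bibitem{BL} J.~Bergh and J.~L\"ofstr\"om, \emph{Interpolation Spaces: An Introduction}. Springer, 1976.
\bibitem{Rains} E.~M.~Rains, ``A semidefinite program for distillable entanglement,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, 2001.
\bibitem{ADVW} K.~Audenaert, B.~De~Moor, K.~G.~H.~Vollbrecht, and R.~F.~Werner, ``Asymptotic relative entropy of entanglement for orthogonally invariant states,'' \emph{Phys. Rev. A}, vol.~66, 2002.
\bibitem{WD} X.~Wang and R.~Duan, ``Nonadditivity of Rains' bound for distillable entanglement,'' \emph{Phys. Rev. A}, vol.~95, 2017.
\bibitem{Sion} M.~Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol.~8, 1958.
\bibitem{Aud} K.~M.~R.~Audenaert \emph{et al.}, ``Discriminating states: The quantum Chernoff bound,'' \emph{Phys. Rev. Lett.}, vol.~98, 2007.
\bibitem{NS} M.~Nussbaum and A.~Szko\l a, ``The Chernoff lower bound for symmetric quantum hypothesis testing,'' \emph{Ann. Statist.}, vol.~37, 2009.
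\bibitem{HayBook} M.~Hayashi, \emph{Quantum Information Theory: Mathematical Foundation}. Springer, 2017.
\bibitem{BFT} M.~Berta, O.~Fawzi, and M.~Tomamichel, ``On variational expressions for quantum relative entropies,'' \emph{Lett. Math. Phys.}, vol.~107, 2017.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}, 2nd~ed. Springer, 1993.
\end{thebibliography}

\end{document}
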